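\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\IG}{\mathcal{I}_G}
\newcommand{\JG}{\mathcal{J}_G}
\DeclareMathOperator{\coeff}{coeff}

\title{\bf Toric Coordinates for Quasisymmetry Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Kateri, Mohammadi and Sturmfels showed that the ideal of their quasisymmetry
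model on a graph is generated by one polynomial for each cycle. We give a
short, self-contained proof: in the coordinates $p_{ij}+tp_{ji}$ the model
is toric and the cycle polynomials are binomials. A separate count of forests
extends the theorem from power series to any domain in which $t\neq -1$.
\end{abstract}

\bigskip

\noindent
{\bf Keywords:} quasisymmetry; algebraic statistics; toric ideals;
cycle polynomials; deletion and contraction.

\section{Introduction}

Suppose that each subject in a study is classified twice on the same scale,
and let $p_{ij}$ be the probability of the pair of outcomes $(i,j)$. The
quasisymmetry model of \citet{C} asks that $p_{ij}$ be a symmetric factor
$x_{ij}=x_{ji}$ times a factor that depends only on $i$. \citet{KMS} joined
this model to the Pearsonian model of \citet{KP} by the family ${\rm QS}_t$,
whose off-diagonal entries are
\begin{equation}\label{eq:model}
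p_{ij}\,=\,x_{ij}(1+a_i-ta_j).
\end{equation}
The two older models occur at $t=0$ and $t=1$. Now let $\{i,j\}$ range over
the edges of a graph $G$. The main theorem of \citet[Theorem~3.4]{KMS} says
that the ideal $\IG$ of relations among the quantities \eqref{eq:model}, with
coefficients in $\QQ[[t]]$, is generated by explicit polynomials $P^C$, one
for each cycle $C$ of $G$. Each $P^C$ is a sum over all orientations of $C$.

The original proof is the only one we know of. It obtains $P^C\in\IG$ by
induction on the length of $C$, through closed formulas for several partial
sums of $P^C$, treating odd and even cycles separately. It then quotes the
Markov basis for $t=0$ and lifts it with Nakayama's Lemma. We replace both the
induction and the lifting by the identity
\begin{equation}\label{eq:key}
(1+a_i-ta_j)+t\,(1+a_j-ta_i)\,=\,1+t+(1-t^2)\,a_i .
\end{equation}
The right side does not involve $j$, so the table $(p_{ij}+tp_{ji})$ is
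quasisymmetric in the classical sense. Up to a unit, $P^C$ is the classical
cycle binomial of that table. The resulting proof fits on a page and quotes
no other result, not even the case $t=0$.

Several ingredients have earlier sources. The cycle binomials for $t=0$ appear
in \citet{Rap}, in \citet[\S 6.2]{DSS} and, as Kolmogorov's conditions for a
reversible Markov chain, in \citet{PR}. Our way of finding a cycle inside a
binomial is the standard one for such ideals. Making a model toric by a linear
substitution is familiar from phylogenetics \citep{SS}; see \citet{KV} for a
general algorithm. Finally, an equivalent of \eqref{eq:key} is implicit in the
treatment of $\phi$-divergence by \citet[proof of Theorem~7.1]{KMS}, where
$p_{ij}$ is written in terms of the quantities $1+(1-t)a_i$. It is not applied
to the ideal there. What we add is its use as a change of coordinates, together
with the binomial formula for $P^C$.

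Section~2 sets up the model and the new coordinates. Section~3 proves the
theorem. Section~4 is a supplement on which that proof does not depend. It
treats coefficient rings in which $1-t^2$ is not a unit, and so also recovers
the versions for $\QQ[t]$ and for real $t$ stated in
\citet[Remark~3.5 and Corollary~3.6]{KMS}.

\section{Quasisymmetry Models}

Let $G$ be a simple graph on $\{1,\ldots,I\}$ with edge set $E(G)$. Let $R$ be
an integral domain and let $t\in R$. The ring $R[p]$ has two unknowns
$p_{ij},p_{ji}$ for each edge $\{i,j\}$. The ring $R[x,a]$ has one unknown
$x_{ij}=x_{ji}$ for each edge and one unknown $a_i$ for each vertex. The ideal
$\IG$ is the kernel of the $R$-algebra map
\[
\varphi:R[p]\to R[x,a],\qquad p_{ij}\mapsto x_{ij}(1+a_i-ta_j).
\]
It is prime because $R[x,a]$ is a domain. We put
\[
q_{ij}=p_{ij}+tp_{ji}\qquad\hbox{and}\qquad b_i=1+t+(1-t^2)a_i .
\]
Then \eqref{eq:key} reads
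\begin{equation}\label{eq:monomial}
\varphi(q_{ij})\,=\,x_{ij}\,b_i .
\end{equation}
If $1-t^2$ is a unit, as it is in $\QQ[[t]]$, then both substitutions are
invertible:
\begin{equation}\label{eq:inverse}
p_{ij}=\frac{q_{ij}-tq_{ji}}{1-t^2},\qquad a_i=\frac{b_i-1-t}{1-t^2}.
\end{equation}
In that case $R[p]$ is the polynomial ring in the $q_{ij}$, and $R[x,a]$ is the
polynomial ring in the $x_{ij}$ and the $b_i$.

\begin{example}\label{ex:triangle}
Let $G$ be a triangle. By \eqref{eq:monomial}, the binomial
$q_{12}q_{23}q_{31}-q_{21}q_{32}q_{13}$ lies in $\IG$. It expands to
\begin{align*}
&(1-t^3)\,(p_{12}p_{23}p_{31}-p_{21}p_{32}p_{13})\\
{}+{}&(t-t^2)\,(p_{21}p_{23}p_{31}+p_{12}p_{32}p_{31}+p_{12}p_{23}p_{13}
-p_{12}p_{32}p_{13}-p_{21}p_{23}p_{13}-p_{21}p_{32}p_{31}).
\end{align*}
This is $1-t$ times the cubic in \citet[equation~(8)]{KMS}.
\hfill$\diamondsuit$
\end{example}

\section{Implicit Equations}

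Let $C$ be a cycle of length $n\geq 3$ in $G$, and let $o_C$ and $\bar o_C$ be
its two cyclic orientations. For any orientation $\delta$ of $C$ we write
$p^\delta=\prod_{ij\in\delta}p_{ij}$ and $q^\delta=\prod_{ij\in\delta}q_{ij}$.
Set $\varepsilon=1$ if $n$ is odd and $\varepsilon=2$ if $n$ is even.

The {\em cycle polynomial} is $P^C=\sum_\delta\coeff(\delta)\,p^\delta$, with
the following coefficients. Suppose that $\delta$ agrees with $o_C$ on $k$ edges
and with $\bar o_C$ on the other $l=n-k$. If $k>l$, then
\[
\coeff(\delta)\,=\,t^{l}+t^{l+\varepsilon}+\cdots+t^{k-\varepsilon}.
\]
Reversing $\delta$ changes the sign of its coefficient, and the coefficient is
zero if $k=l$. Exchanging the names of $o_C$ and $\bar o_C$ only changes the
sign of $P^C$.

\begin{remark}
\citet{KMS} express these coefficients through the integer $k-l$. In the arXiv
version, the formula displayed for odd $n$ has a misprint: the sum starts at
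$t^{l+1}$ instead of $t^l$. We use the reading required by their equation~(8),
Example~3.1 and Lemma~3.2.
\end{remark}

The computation in Example~\ref{ex:triangle} works for every cycle.

\begin{lemma}\label{lem:binomial}
We have $\,(1-t^\varepsilon)\,P^C=q^{o_C}-q^{\bar o_C}$.
\end{lemma}

\begin{proof}
The monomial $p^\delta$ has coefficient $t^l$ in
$\prod_{ij\in o_C}(p_{ij}+tp_{ji})$ and coefficient $t^k$ in
$\prod_{ij\in o_C}(tp_{ij}+p_{ji})$. The difference $t^l-t^k$ equals
$(1-t^\varepsilon)\coeff(\delta)$.
\end{proof}

We write $\JG$ for the ideal of $R[p]$ generated by the polynomials $P^C$ of
all cycles $C$ in $G$. The case $R=\QQ[[t]]$ of the next statement is
Theorem~3.4 of \citet{KMS}.

\begin{theorem}\label{thm:main}
If $1-t^2$ is a unit in $R$, then $\IG=\JG$ for every graph $G$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:binomial}, the binomials $q^{o_C}-q^{\bar o_C}$ generate
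$\JG$. By \eqref{eq:monomial}, both $q^{o_C}$ and $q^{\bar o_C}$ are mapped to
the product of the $x_{ij}$ over the edges of $C$ and the $b_i$ over the
vertices of $C$. Hence $\JG\subseteq\IG$.

By \eqref{eq:monomial} and \eqref{eq:inverse}, $\varphi$ maps the $R$-basis of
monomials in $q$ into the $R$-basis of monomials in $x,b$. Its kernel is
therefore spanned by the differences $U-V$ of monomials in $q$ with
$\varphi(U)=\varphi(V)$. We show that $U-V\in\JG$ by induction on the common
degree of $U$ and $V$. Degree zero is trivial. If $U$ and $V$ share a variable,
we cancel it and apply the induction hypothesis. So let them be coprime and of
positive degree.

Suppose that $q_{ij}$ divides $U$. Then $x_{ij}$ divides $\varphi(V)$, and
$q_{ij}$ does not divide $V$, so $q_{ji}$ divides $V$. Hence $b_j$ divides
$\varphi(U)$, so some $q_{jh}$ divides $U$. Here $h\neq i$, by coprimality.
Repeating this step gives a walk $i,j,h,\ldots$ in $G$ that never turns straight
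back. At its first repeated vertex it closes a cycle $C$. With $o_C$ the
direction of the walk, we have $U=q^{o_C}U'$ and $V=q^{\bar o_C}V'$ for
monomials $U',V'$. Cancelling $\varphi(q^{o_C})=\varphi(q^{\bar o_C})$ gives
$\varphi(U')=\varphi(V')$, so $U'-V'\in\JG$ by induction. Therefore
\[
U-V\,=\,(q^{o_C}-q^{\bar o_C})\,U'+q^{\bar o_C}\,(U'-V')\,\in\,\JG. \qedhere
\]
\end{proof}

Theorem~\ref{thm:main} also applies directly to $R=\RR$ and any real
$t\neq\pm1$. In particular, for $0\leq t<1$ the ideal of ${\rm QS}_t$ is a toric
ideal written in other linear coordinates.

\section{Arbitrary Coefficients}

The $q_{ij}$ are not coordinates at $t=\pm1$, so the Pearsonian model and the
ring $\QQ[t]$ need a further argument. Passing from $\QQ[[t]]$ to $\QQ[t]$ is
not automatic: the binomials $q^{o_C}-q^{\bar o_C}$ generate $\IG$ over
$\QQ[[t]]$, yet they all become zero at $t=1$.

We compare two dimension bounds. The upper bound uses general coordinates on
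each edge, as in the multigraded generic initial ideals of \citet{CDG}. The lower
bound adapts the deletion-contraction argument for products of linear forms in
\citet[Lemma~6.2]{Ber}. For the single real value $t=1$, generators of $\IG$ can
also be obtained from \citet[Theorem~1.3]{AB}, because the ratios
$(p_{ij}-p_{ji})/(p_{ij}+p_{ji})=a_i-a_j$ then parametrize a linear space. The
proofs below do not rely on these results.

We grade $R[p]$ by $\NN^{E(G)}$, giving $p_{ij}$ and $p_{ji}$ the unit vector of
the edge $\{i,j\}$ as their degree. The ideal $\JG$ is homogeneous. So is $\IG$,
because $\varphi$ maps $R[p]_m$ into $x^mR[a]$. For a multigraph $H$, let $f(H)$
be the number of its {\em forests}, that is, of edge sets that contain no cycle.
Loops and pairs of parallel edges count as cycles here. Let $G_m$ be the
multigraph with $m_e$ copies of each edge $e$ of $G$. Then
\begin{equation}\label{eq:forests}
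f(G_m)\,=\sum_{F\text{ forest of }G}\ \prod_{e\in F}m_e .
\end{equation}

\begin{lemma}\label{lem:upper}
If $R$ is a field, then $\dim\,(R[p]/\JG)_m\leq f(G_m)$ for every $t\in R$.
\end{lemma}

\begin{proof}
Field extensions preserve this dimension, so we may assume that $R$ is infinite.
No $P^C$ is zero. Indeed, $\coeff(o_C)=1$ if $t=0$, and otherwise an orientation
with $k=l+\varepsilon$ has coefficient $t^l\neq0$. Choose a point $z$ with
nonzero coordinates at which no $P^C$ vanishes. For each edge $e=\{i,j\}$,
choose a basis $u_e,v_e$ of the linear forms in $p_{ij},p_{ji}$ with $u_e(z)=1$
and $v_e(z)=0$. Since $P^C$ is linear in the pair $u_e,v_e$ for each edge $e$ of
$C$, we have
\[
P^C\,=\,P^C(z)\prod_{e\in E(C)}u_e\,+\,\hbox{terms of lower degree in $u$}.
\]
By induction on the degree in $u$, the space $(R[p]/\JG)_m$ is spanned by the
monomials $\prod_e u_e^{\alpha_e}v_e^{m_e-\alpha_e}$ for which
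$\{e:\alpha_e>0\}$ is a forest. Their number is \eqref{eq:forests}.
\end{proof}

\begin{lemma}\label{lem:lower}
If $R$ is a field and $t\neq-1$, then $\dim\varphi(R[p]_m)\geq f(G_m)$.
\end{lemma}

\begin{proof}
For a multigraph $H$ on a subset of $\{1,\ldots,I\}$, let $W(H)\subseteq R[a]$ be
the span of the products $\prod_{ij\in\delta}(1+a_i-ta_j)$ over all orientations
$\delta$ of $H$. We have $\varphi(R[p]_m)=x^mW(G_m)$, so it suffices to prove
$\dim W(H)\geq f(H)$. We use induction on the number of edges.

If every edge is a loop, then $W(H)\neq0$ and $f(H)=1$. Otherwise, let $e$ be an
edge with ends $i\neq j$. The substitution $a_j\mapsto a_i$ maps $W(H)$ onto
$(1+a_i-ta_i)\,W(H/e)$. The factors for the two orientations of $e$ differ by
$(1+t)(a_i-a_j)$. Hence $(a_i-a_j)\,W(H\setminus e)$ lies in $W(H)$, and the
substitution sends it to zero. Thus
\[
\dim W(H)\,\geq\,\dim W(H/e)+\dim W(H\setminus e)\,\geq\,f(H/e)+f(H\setminus e).
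\]
The last two terms count the forests of $H$ with and without $e$, so their sum
is $f(H)$.
\end{proof}

\begin{theorem}\label{thm:domain}
If $R$ is an integral domain and $t\neq-1$ in $R$, then $\IG=\JG$.
\end{theorem}

\begin{proof}
Over the polynomial ring $\ZZ[t]$, Lemma~\ref{lem:binomial} and
\eqref{eq:monomial} give $(1-t^\varepsilon)\varphi(P^C)=0$, and hence
$\varphi(P^C)=0$. This identity specializes to $R$, so $\JG\subseteq\IG$.

It remains to show that $\varphi$ is injective on each module $M=(R[p]/\JG)_m$.
This can be checked after localizing at the maximal ideals of $R$, so let $R$ be
local. By Lemma~\ref{lem:upper} for the residue field and Nakayama's Lemma, $M$
is generated by $f(G_m)$ elements. By Lemma~\ref{lem:lower} for the fraction
field, their images under $\varphi$ span a space of dimension at least $f(G_m)$
over that field. These images are therefore linearly independent, and $\varphi$
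is injective on $M$.
\end{proof}

\begin{corollary}
The cycle polynomials generate $\IG$ over $\ZZ[t]$ and over $\QQ[t]$. Hence, for
every real value of $t$, they generate the ideal of $\RR[p]$ obtained from $\IG$
by substituting that value. If $t\neq-1$, this is the ideal of all relations
among the quantities \eqref{eq:model}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:domain} to $\ZZ[t]$, $\QQ[t]$ and $\RR$.
\end{proof}

\begin{remark}
The value $t=-1$ has to be excluded from Theorem~\ref{thm:domain}. There
\eqref{eq:model} is symmetric in $i$ and $j$, so the kernel of $\varphi$ contains
the linear forms $p_{ij}-p_{ji}$, whereas every cycle polynomial has degree at
least three.
\end{remark}

\end{document}
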